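\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\bar{Q}^*}

\title{A Reward-Level Proof of Goal-Set Composition\\ in the Boolean Task Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Boolean Task Algebra (BTA), goal-reaching tasks are combined by negation, disjunction and conjunction. Terr\'es-Caballero and van Hoof showed that the optimal extended Q-value function of such a combination can be assembled, one goal at a time, from those of the universal and empty tasks. Their proof rests on earlier results about optimal paths in deterministic MDPs. We prove the theorem in a few lines from the definitions: once a goal is fixed, the two value functions being compared belong to the same decision problem. The argument uses no property of optimal policies, and it applies unchanged to stochastic transitions, discounted returns and any wrong-goal penalty. We also show that the convention that terminal rewards do not depend on the action, which the original statement leaves implicit, cannot be removed.
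\end{abstract}

\section{Introduction}
An agent that has solved some tasks in an environment should be able to solve their logical combinations without training again. The Boolean Task Algebra (BTA) of \citet{bta} achieves this with extended Q-value functions, which store one state-action table, or \emph{slice}, for each goal. \citet[Theorem~1]{goalset} prove that composition amounts to choosing slices. One applies the Boolean operation to the sets of desired goals. Goals in the resulting set receive the slice of the universal task, and all others receive the slice of the empty task.

Their proof computes the optimal values on both sides of this identity and finds that they agree. To do so, it needs to know where an optimal policy terminates and what reward it collects on the way. We observe that neither value has to be computed. The extended reward for a goal $g$ overwrites the rewards at all other goals with a fixed penalty, so the only thing it retains about the task is the reward at $g$. Two tasks that agree at $g$ therefore pose the same optimization problem for that goal.

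\paragraph{Contributions.}
\begin{enumerate}
\item We prove the goal-set composition theorem directly from the definitions, with no auxiliary lemma and no cited result (Theorem~\ref{thm:main}).
\item The proof covers arbitrary dynamics, discount factors and penalties. In the same generality it yields the two-task description of every optimal extended Q-value function, the ordering of slices and the BTA composition rules for two terminal rewards (Corollary~\ref{cor:rest}).
\item We determine exactly which instances of the theorem remain true if terminal rewards may depend on the action (Proposition~\ref{prop:actions}).
\end{enumerate}

\section{Related work}
\paragraph{Composition of value functions.}
\citet{vanniekerk} obtain optimal disjunction of tasks under deterministic dynamics. \citet{bta} add conjunction and negation by introducing extended value functions. These were later studied as world value functions \citep{wvf}, applied to temporal logic in Skill Machines \citep{skill}, and placed in a lattice framework \citep{lattice}.

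\paragraph{Earlier arguments for the two-task description.}
The observation that an optimal extended value is either the universal or the empty one, according to whether the goal is desired, is due to \citet{lifelong}, whose framework admits stochastic dynamics. Skill Machines exploit it by training only two value functions. \citet{goalset} report that the observation had not been formalized, and they give the only full proof of which we are aware. We claim no priority for the statement, in either the deterministic or the stochastic setting. Our contribution is the proof.

The step ``equal rewards give equal values'' also has precedents. It handles the case of an \emph{unreachable} goal in the proofs of \citet[Lemma~2]{bta}, \citet[Theorem~3]{wvf} and \citet[Lemma~1]{goalset}. For a reachable goal, these proofs turn to an analysis of optimal paths. We show that for goal-set composition the same step settles every goal, because the two tasks being compared agree at that goal.

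\section{Framework and notation}\label{sec:framework}
\paragraph{Tasks.}
Fix a state space $\St$, a nonempty action space $\A$, a transition kernel $\rho$, a discount factor $\gamma\in(0,1]$ and a set of absorbing goals $\G\subseteq\St$. As in \citet{bta}, an agent that acts at a goal collects one last reward and the episode ends. Fix also non-terminal rewards $r_{s,a}$ and two real numbers $r_\varnothing\le r_\U$. A task $M$ is a Markov Decision Process (MDP) with these data and a reward function of the form
\[
r_M(s,a)=r_{s,a}\quad(s\notin\G),
\qquad
r_M(g,a)=r_M(g)\in\{r_\varnothing,r_\U\}\quad(g\in\G).
\]
We write $\M$ for the set of tasks. The \emph{universal task} $\M_\U$ pays $r_\U$ at every goal, and the \emph{empty task} $\M_\varnothing$ pays $r_\varnothing$ at every goal. The setting of \citet{goalset} is the case of deterministic $\rho$ and $\gamma=1$.\footnote{They identify a task with its set of desired goals (see their introduction and Lemma~2), which amounts to $r_M(g,a)$ being independent of $a$. Their displayed definition of $\M$ omits this condition. Proposition~\ref{prop:actions} treats that literal reading.}

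\paragraph{Extended rewards and values.}
Let $\bar r_{\min}$ be a real penalty, common to all tasks. The extended reward of $M$ is
\begin{equation}\label{eq:reward}
\bar r_M(s,g,a)=
\begin{cases}
r_{s,a} & \text{if } s\notin\G,\\
\bar r_{\min} & \text{if } s\in\G\setminus\{g\},\\
r_M(g,a) & \text{if } s=g.
\end{cases}
\end{equation}
With $T\le\infty$ the first time at which the state lies in $\G$, the optimal extended Q-value function is
\begin{equation}\label{eq:value}
\Q_M(s,g,a)=\sup_\pi\;\mathbb{E}_\pi\!\left[\,\sum_{t=0}^{T}\gamma^t\,\bar r_M(s_t,g,a_t)\;\middle|\;s_0=s,\ a_0=a\right].
\end{equation}
The available policies, and the distribution of trajectories under each of them, are the same for all tasks. We assume only what the definition requires, namely that the expected returns exist; they may be infinite. We write $\Q_\U$ and $\Q_\varnothing$ for the functions of the universal and empty tasks.

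\paragraph{Boolean operations.}
Tasks are combined pointwise through their rewards:
\begin{equation}\label{eq:ops}
r_{\neg M_1}=r_{\M_\U}+r_{\M_\varnothing}-r_{M_1},\qquad
r_{M_1\lor M_2}=\max\{r_{M_1},r_{M_2}\},\qquad
r_{M_1\land M_2}=\min\{r_{M_1},r_{M_2}\}.
\end{equation}
Each operation leaves the shared rewards $r_{s,a}$ unchanged and gives each goal a reward in $\{r_\varnothing,r_\U\}$, so the result is again a task.

\section{A direct route to goal-set composition}
We now state the theorem, compare the two proofs and examine the hypotheses.

\begin{definition}\label{def:goals}
The set of desired goals of a task $M$ is $\G^+_M=\{g\in\G: r_M(g,a)=r_\U \text{ for all } a\in\A\}$.
\end{definition}

\begin{restatable}{theorem}{thmMain}\label{thm:main}
(Proof in Appendix~\ref{app:main}.) Let $M_1,M_2\in\M$, and let the task $M$ and the set $D\subseteq\G$ be given by one of
\begin{enumerate}
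\item[(i)] $M=\neg M_1$ and $D=\G\setminus\G^+_{M_1}$;
\item[(ii)] $M=M_1\lor M_2$ and $D=\G^+_{M_1}\cup\G^+_{M_2}$;
\item[(iii)] $M=M_1\land M_2$ and $D=\G^+_{M_1}\cap\G^+_{M_2}$.
\end{enumerate}
Then, for all $(s,g,a)\in\St\times\G\times\A$,
\[
\Q_M(s,g,a)=
\begin{cases}
\Q_\U(s,g,a) & \text{if } g\in D,\\
\Q_\varnothing(s,g,a) & \text{if } g\notin D.
\end{cases}
\]
\end{restatable}

For deterministic $\rho$ and $\gamma=1$, this is Theorem~1 of \citet{goalset}. The reason it holds is visible in \eqref{eq:reward}, where the task occurs only in the last line. For the composed task, that line reads $r_\U$ if $g\in D$ and $r_\varnothing$ otherwise. Hence \eqref{eq:value} is, term by term, the definition of the universal slice in the first case and of the empty slice in the second.

\paragraph{Comparison with the earlier proof.}
The proof of \citet{goalset} has four ingredients:
\begin{enumerate}
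\item a case distinction on whether $g$ is reachable from $s$, with uniqueness of the solution of the Bellman optimality equation invoked in the unreachable case;
\item the fact that an optimal policy for a reachable goal terminates at that goal, taken from the proof of \citet[Lemma~2]{bta}, where the penalty is chosen in terms of the diameter of the MDP;
\item the decomposition of an optimal value into a task-independent path return and a terminal reward \citep[Corollary~1]{bta};
\item an isomorphism of Boolean algebras between $\M$ and $2^{\G}$.
\end{enumerate}
Our proof drops the first three. From the fourth it keeps only the truth tables of the three operations at a single goal. Section~\ref{sec:example} gives an MDP to which our proof applies although the value formula supplied by the second and third ingredients is false.

\paragraph{Consequences.}
Three known results follow. Parts (a) and (b) below are Lemma~1 and Corollary~1 of \citet{goalset}. Part (c) is Theorem~3 of \citet{bta} for the tasks in $\M$; that theorem also treats more general terminal rewards, which we do not consider.

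\begin{restatable}{corollary}{corRest}\label{cor:rest}
(Proof in Appendix~\ref{app:rest}.) Let $M,M_1,M_2\in\M$.
\begin{enumerate}
\item[(a)] The slice $\Q_M(\cdot,g,\cdot)$ equals $\Q_\U(\cdot,g,\cdot)$ if $g\in\G^+_M$, and $\Q_\varnothing(\cdot,g,\cdot)$ otherwise.
\item[(b)] $\Q_\varnothing\le\Q_\U$ pointwise.
\item[(c)] $\Q_{M_1\lor M_2}=\max\{\Q_{M_1},\Q_{M_2}\}$ and $\Q_{M_1\land M_2}=\min\{\Q_{M_1},\Q_{M_2}\}$. Wherever $\Q_\U$ and $\Q_\varnothing$ are finite, $\Q_{\neg M_1}=\Q_\U+\Q_\varnothing-\Q_{M_1}$.
\end{enumerate}
\end{restatable}

\paragraph{May terminal rewards depend on the action?}
Let $\M'\supseteq\M$ be the class of tasks in which $r_M(g,a)\in\{r_\varnothing,r_\U\}$ is allowed to vary with $a$. Equations \eqref{eq:reward}--\eqref{eq:ops} and Definition~\ref{def:goals} still make sense there. The theorem is false on $\M'$ whenever $\M'\ne\M$, and our argument proves every instance of it that remains true. The convention of Section~\ref{sec:framework} therefore loses nothing.

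\begin{restatable}{proposition}{propActions}\label{prop:actions}
(Proof in Appendix~\ref{app:actions}.) Let $M_1,M_2\in\M'$, let $M$ and $D$ be as in Theorem~\ref{thm:main}, and fix $g\in\G$. Put $N=\M_\U$ if $g\in D$ and $N=\M_\varnothing$ otherwise. Then
\[
\Q_M(\cdot,g,\cdot)=\Q_N(\cdot,g,\cdot)
\quad\Longleftrightarrow\quad
r_M(g,\cdot)=r_N(g,\cdot).
\]
In particular, if $r_{M_1}(g,\cdot)$ is not constant and $M_2=M_1$, the conclusion of Theorem~\ref{thm:main} fails at $g$ in all three cases.
\end{restatable}

\paragraph{Where does determinism matter?}
\citet[Proposition~2]{goalset} exhibit stochastic MDPs in which each nonempty set of desired goals has its own optimal action. This is compatible with Theorem~\ref{thm:main}, since it concerns the ordinary optimal Q-function $Q^*_M$, defined by \eqref{eq:value} with $r_M$ in place of $\bar r_M$. Slice selection produces $\Q_M$ exactly under any dynamics. What can fail under stochastic dynamics is the next step, in which a policy is extracted using $Q^*_M(s,a)=\max_g\Q_M(s,g,a)$.

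\section{A worked example}\label{sec:example}
\paragraph{Setup.}
Take one non-terminal state $s_0$, two goals $g_1,g_2$ and two actions $a,b$. Let $\gamma=1$, $r_\varnothing=0$, $r_\U=1$ and $\bar r_{\min}=-K$ with $K>0$. At $s_0$, action $a$ has reward $0$ and leads to each goal with probability $1/2$. Action $b$ has reward $-1/4$ and leads to $g_1$. For every task $M\in\M$ and $i\in\{1,2\}$,
\[
\Q_M(s_0,g_i,a)=\frac{r_M(g_i)-K}{2},\qquad
\Q_M(s_0,g_1,b)=r_M(g_1)-\frac14,\qquad
\Q_M(s_0,g_2,b)=-K-\frac14.
\]

\paragraph{Results.}
Each slice depends on $M$ only through the reward at its own goal, in agreement with Theorem~\ref{thm:main}. If the value of a reachable goal were a task-independent path return plus the reward at that goal, then $\Q_\U(s_0,g_1,a)-\Q_\varnothing(s_0,g_1,a)$ would equal $1$. It equals $1/2$, so the theorem holds here without that decomposition.

The example also shows the limit of the result. For the universal task,
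\[
\max_g\Q_\U(s_0,g,a)=\frac{1-K}{2}<\frac34=\max_g\Q_\U(s_0,g,b).
\]
The extracted policy thus chooses $b$ and earns $3/4$, whereas $a$ earns $1$.

\section{Conclusion}
Goal-set composition follows from the definition of the extended reward, which for each goal erases everything about the task except the reward at that goal. This proves Theorem~\ref{thm:main} without any analysis of optimal behavior. Assumptions on the dynamics and on the size of the penalty matter only afterwards, when the composed extended value function is turned into a policy for the original task.

\appendix
\section{Proofs}
Each statement is repeated before its proof. No result from the literature is used.

\subsection{Composition by selecting slices}\label{app:main}
\thmMain*

\begin{proof}
If $r_\varnothing=r_\U$, all tasks coincide and there is nothing to prove, so let $r_\varnothing<r_\U$. Fix $g$, and put $N=\M_\U$ if $g\in D$ and $N=\M_\varnothing$ otherwise.

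On $\{r_\varnothing,r_\U\}$, the map $x\mapsto r_\U+r_\varnothing-x$ swaps the two values, a maximum is $r_\U$ exactly when at least one argument is, and a minimum is $r_\U$ exactly when both are. Thus $r_M(g,\cdot)=r_N(g,\cdot)$ in each of (i)--(iii). The first two lines of \eqref{eq:reward} do not involve the task, so $\bar r_M(\cdot,g,\cdot)=\bar r_N(\cdot,g,\cdot)$. The right-hand side of \eqref{eq:value} is therefore the same for $M$ and $N$, that is, $\Q_M(\cdot,g,\cdot)=\Q_N(\cdot,g,\cdot)$.
\end{proof}

\subsection{Recovering the earlier results}\label{app:rest}
\corRest*

\begin{proof}
(a) Apply Theorem~\ref{thm:main}(ii) to $M=M\lor M$.

(b) By \eqref{eq:reward}, $\bar r_{\M_\varnothing}\le\bar r_{\M_\U}$. The sum, the expectation and the supremum in \eqref{eq:value} preserve this inequality.

(c) Fix $(s,g,a)$, and let $e\le u$ be the values of $\Q_\varnothing$ and $\Q_\U$ there. By (a), the number $q_i=\Q_{M_i}(s,g,a)$ is $u$ if $g\in\G^+_{M_i}$ and $e$ otherwise. So $\max\{q_1,q_2\}$ is $u$ if $g\in\G^+_{M_1}\cup\G^+_{M_2}$ and $e$ otherwise. Likewise, $\min\{q_1,q_2\}$ is $u$ if $g\in\G^+_{M_1}\cap\G^+_{M_2}$ and $e$ otherwise. For finite $e$ and $u$, the number $u+e-q_1$ is $u$ if $g\notin\G^+_{M_1}$ and $e$ otherwise. These are the values given by Theorem~\ref{thm:main}.
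\end{proof}

\subsection{Action-dependent terminal rewards}\label{app:actions}
\propActions*

\begin{proof}
If $r_M(g,\cdot)=r_N(g,\cdot)$, then the extended rewards \eqref{eq:reward} for the goal $g$ agree, and so do the values \eqref{eq:value}. Conversely, an episode started at $g$ has $T=0$, so $\Q_M(g,g,a)=r_M(g,a)$ and $\Q_N(g,g,a)=r_N(g,a)$ for all $a$. Equal slices therefore force equal rewards at $g$.

Now suppose that $r_{M_1}(g,\cdot)$ is not constant and $M_2=M_1$. Then $r_M(g,\cdot)$ is either $r_{M_1}(g,\cdot)$ or $r_\U+r_\varnothing-r_{M_1}(g,\cdot)$, and neither is constant. Since $r_N(g,\cdot)$ is constant, the slices differ.
\end{proof}

\end{document}
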